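\documentclass[11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newcommand{\B}{\mathbb{B}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\Rh}{\hat{\mathscr{R}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the best possible rates for the autocorrelation operator\\ under a weak Hilbert embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caponera and Panaretos proved that, in a Hilbert space and under a source condition, Tikhonov regularization turns autocovariance estimates with squared error $\gamma$ into an autocorrelation estimate with squared error $O(\gamma^{1/4})$. They suggested that weaker results might hold in a Banach space $\B$ embedded in a Hilbert space $\Hs$. We study this question with the source condition and the loss both expressed in the operator norm of $\B$. If the autocovariance errors are measured in that norm too, the rate $\gamma^{1/4}$ holds for every dense embedding, and its worst-case order can be improved if and only if $\B=\Hs$. If $\B\neq\Hs$ and the errors are measured in the injective norm, which is the uniform norm for continuous kernels, the Tikhonov estimator has exact order $\gamma^{1/3}$, whereas the optimal order is $\gamma^{1/2}$. On $L^q$, $2<q<\infty$, the best order available by composing the lag one estimate with any regularized inverse is $\gamma^{(q+2)/(3q+2)}$, and on $C[0,1]$ it is $\gamma^{1/3}$. This last gap persists for fully observed, uniformly stable Gaussian processes. The minimax risk is then of order $n^{-1/2}$, while inverses computed from the sample covariance give at best $n^{-(q+2)/(3q+2)}$ on $L^q$ and, up to logarithms, $n^{-1/3}$ on $C[0,1]$.
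\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62G08; secondary 62M10, 62C20, 65J20.\\
\textbf{Keywords and phrases:} Banach space, functional time series, lower bound, source condition, Tikhonov regularization.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\B$ be a real separable Banach space with norm $\|\cdot\|$. Suppose that $\B$ is a dense subspace of a Hilbert space $\Hs$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and that $|x|\le\|x\|$ on $\B$. Such a \emph{weak embedding} always exists \cite{kuelbs}. The inner product gives contractive inclusions $\B\subseteq\Hs\subseteq\B^*$, and we write $\|\cdot\|_*$ for the norm of $\B^*$. Our main examples are
\[
\B_q=L^q[0,1]\quad(2<q<\infty),\qquad \B_\infty=C[0,1],\qquad\text{always with }\Hs=L^2[0,1].
\]

We are concerned with the stationary solution $\mathcal X=\{X_t,\ t\in\mathbb Z\}$ of
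\[
X_t=\rho X_{t-1}+\varepsilon_t ,
\]
where $\rho$ is a bounded operator on $\B$ of spectral radius less than one, and the $\varepsilon_t$ are i.i.d., centred and square integrable in $\B$; see \cite[Chapter 6]{bosq}. For $u,v\in\B$, let $u\otimes v$ be the map $y\mapsto y(v)u$ from $\B^*$ to $\B$. The autocovariances $\R_h=\E[X_h\otimes X_0]$ satisfy
\begin{equation}\label{yw}
\R_1=\rho\R_0 .
\end{equation}
The task is to recover $\rho$ from estimates of $\R_0$ and $\R_1$, with the error measured in the operator norm of $\B$. For continuous curves, this is the norm that controls the uniform error of a forecast.

The Hilbert case $\B=\Hs$ has received most of the attention. Caponera and Panaretos \cite{cp} assumed that $\rho=w\R_0$ for a bounded $w$. They showed that arbitrary estimators of $\R_0$ and $\R_1$ with squared error $O_\Prob(\gamma_n)$ yield a Tikhonov estimator of $\rho$ with squared error $O_\Prob(\gamma_n^{1/4})$. In their theorem a single Schatten norm, possibly the operator norm, measures $w$, the input errors and the output error. Faster rates are possible in that setting. For instance, Zhao \cite{zhao} obtains squared Hilbert--Schmidt error $O_\Prob(n^{-1/2})$ from a ridge estimator and root-$n$ consistent inputs. Minimax rates for prediction are given by Mas and Roche \cite{mr}.

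For Banach-valued processes, the usual strategy is to regularize \eqref{yw} in $\Hs$ and then return to $\B$. With spectral truncation, and under assumptions on the eigenelements of $\R_0$, this gives consistent estimators and predictors \cite{pumo,lm,ruiz}. Remark 3 of \cite{cp} suggests that the Tikhonov approach could be transferred in the same way, presumably with weaker conclusions. We know of no rates under a source condition in this setting, and of no lower bounds.

We determine what this transfer can achieve when $\rho=w\R_0$ with $w$ bounded on $\B$, and $\B\ne\Hs$. The table shows the optimal worst-case squared error for inputs with squared error at most $\gamma$.
\begin{center}
\begin{tabular}{llll}
\hline
Input norm & Estimators & Spaces & Exact order\\
\hline
$\B\to\B$ & Tikhonov, or all & every $\B\ne\Hs$ & $\gamma^{1/4}$\\
$\B^*\to\B$ & Tikhonov & every $\B\ne\Hs$ & $\gamma^{1/3}$\\
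$\B^*\to\B$ & $\Rh_1G$, with $G$ any bounded operator & $\B_q$ & $\gamma^{(q+2)/(3q+2)}$\\
$\B^*\to\B$ & all & every $\B\ne\Hs$ & $\gamma^{1/2}$\\
\hline
\end{tabular}
\end{center}
In the first line, the lower bound holds along a sequence $\gamma\to0$ for a general embedding, and for all small $\gamma$ on $\B_q$. Thus the exponent $1/4$ of \cite{cp} survives every embedding, and it is optimal as soon as the embedding is proper. The last two lines show that regularized inversion of \eqref{yw} loses a power of $\gamma$ on $\B_q$, however the inverse is designed. We prove a corresponding loss for ordinary Gaussian samples, when the inverse is computed from the sample covariance.

Several ingredients have known antecedents. The loss just described is analogous to that of linear estimators over $\ell_p$-balls \cite{dj}. Our optimal estimator is a relative of the Dantzig selector \cite{ct} and of its version for vector autoregression \cite{hll}. Its analysis is an operator form of the duality argument used in convex regularization \cite{bo,hkps}. The best inverse on $L^q$ comes from a regularized form of Lewis' change of density \cite{lewis}. Lemma \ref{lem:freq} was suggested by the Lions--Peetre identity $(\B,\B^*)_{1/2,2}=\Hs$, see \cite{cs}, although we prove it directly.

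\paragraph{Additional notation}
We write $\|\cdot\|_\op$ for the norm of operators from $\B$ to $\B$, and $\|\cdot\|_\vee$ for the norm of operators from $\B^*$ to $\B$ (the injective norm). Let $\mathcal T$ be the $\|\cdot\|_\vee$-closed span of the $u\otimes v$. Because $\B\subseteq\B^*$, elements of $\mathcal T$ can be composed, and $\|A\|_\op\le\|A\|_\vee$. An operator $A\in\mathcal T$ is symmetric if $y(Ay')=y'(Ay)$ for all $y,y'\in\B^*$; it is then self-adjoint on $\Hs$. On $C[0,1]$, an operator with continuous kernel $a$ has $\|A\|_\vee=\sup_{s,t}|a(s,t)|$ and $\|A\|_\op=\sup_s\int|a(s,t)|\,dt$. For vectors in $\mathbb R^N$, $|\cdot|_p$ is the $\ell_p$-norm, and $q'$ is the exponent conjugate to $q$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants depending only on $(\B,\Hs)$ and on the number $M$ below. Rates refer to small $\gamma$ or large $n$.

\section{Results}

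Fix $M\ge2$. The following is the condition of \cite{cp} for $p=\infty$, read in $\B$, together with a normalization.

\begin{condition}[Source condition]\label{cond}
$\E\|X_0\|^2\le1$, and $\rho=w\R_0$ for an operator $w$ on $\B$ with $\|w\|_\op\le M$.
\end{condition}

Let $\mathcal P$ be the class of processes satisfying Condition \ref{cond}. Let $\mathcal G$ consist of its Gaussian members with $\sum_{j\ge0}\|\rho^j\|_\op\le M$.

\begin{remark}
On $C[0,1]$, the condition makes each row of the kernel of $\rho$ a signed mixture of rows of the covariance kernel, with total variation at most $M$. We make no assumption on eigenvalues or eigenvectors. Nor do we require $\R_0$ to be injective, since Condition \ref{cond} already identifies $\rho$ by inequality \eqref{key} below.
\end{remark}

A \emph{rule} $F$ assigns a bounded operator on $\B$ to each pair $(\Rh_0,\Rh_1)\in\mathcal T^2$ with $\Rh_0$ symmetric. It may depend on $M$ and on the accuracy $\gamma$. For $\bullet\in\{\op,\vee\}$, its worst-case error is
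\[
\mathcal E_\bullet(F,\gamma)=\sup\Big\{\|F(\Rh_0,\Rh_1)-\rho\|_\op^2:\ \mathcal X\in\mathcal P,\ \ \|\Rh_h-\R_h\|_\bullet^2\le\gamma\ \text{ for }h=0,1\Big\}.
\]
The estimator of \cite{cp} is the rule
\[
\hat\rho_\alpha=\Rh_1\Rh_0(\Rh_0\Rh_0+\alpha I)^{-1},
\]
with the inverse taken in $\Hs$.

\begin{theorem}\label{th:quarter}
\emph{(i)} For $\alpha=\gamma^{1/2}$, we have $\mathcal E_\op(\hat\rho_\alpha,\gamma)\lesssim\gamma^{1/4}$. Likewise, if $\mathcal X\in\mathcal P$ and $\|\Rh_h-\R_h\|_\op^2=O_\Prob(\gamma_n)$ for $h=0,1$, with $\gamma_n\to0$, then $\alpha_n=\gamma_n^{1/2}$ gives $\|\hat\rho_{\alpha_n}-\rho\|_\op^2=O_\Prob(\gamma_n^{1/4})$.

\emph{(ii)} If $\B\neq\Hs$, then
\[
\inf_F\mathcal E_\op(F,\gamma)\gtrsim\gamma^{1/4}
\]
along a sequence $\gamma\to0$. For $\B=\B_q$, $2<q\le\infty$, this holds for all small $\gamma$.
\end{theorem}

\begin{remark}\label{rem:both}
The lower bound uses two Gaussian processes with the same covariance, of rank three, which is handed to the rule without error. They can be chosen so that the source and accuracy conditions of \cite{cp} also hold in $\Hs$, in every Schatten norm. Adding those conditions would therefore not raise the exponent.
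\end{remark}

Autocovariance estimators are often accurate in the stronger norm $\|\cdot\|_\vee$. To exploit this, consider the convex problem
\begin{equation}\label{program}
\inf_{\|v\|_\op\le M}\|\Rh_1-v\Rh_0\Rh_0\|_\vee .
\end{equation}
Let $\hat w$ come within $\gamma^{1/2}$ of the infimum, and put $\tilde\rho=\hat w\Rh_0$. Since $\Rh_0$ is compact, we may take for $\hat w$ the first suitable term of a fixed sequence that is strongly dense in the ball $\{\|v\|_\op\le M\}$. This makes $\tilde\rho$ measurable.

\begin{theorem}\label{th:inj}
\emph{(i)} We have $\mathcal E_\vee(\tilde\rho,\gamma)\lesssim\gamma^{1/2}$. If $\B\ne\Hs$, then $\inf_F\mathcal E_\vee(F,\gamma)\asymp\gamma^{1/2}$.

\emph{(ii)} If $\B\neq\Hs$, then $\inf_{\alpha>0}\mathcal E_\vee(\hat\rho_\alpha,\gamma)\asymp\gamma^{1/3}$. The lower bound remains true when $\alpha$ may depend on the inputs and on the process.
\end{theorem}

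If $\B=\Hs$, the norms $\|\cdot\|_\op$ and $\|\cdot\|_\vee$ are equivalent. The two theorems therefore give
\[
\inf_F\mathcal E_\op(F,\gamma)=o(\gamma^{1/4})\quad\Longleftrightarrow\quad\B=\Hs .
\]

One might hope to close the gap between $1/3$ and $1/2$ with a better regularized inverse. Call $F$ an \emph{inversion rule} if $F(\Rh_0,\Rh_1)=\Rh_1G$, where $G:\B\to\B^*$ is a bounded operator that may depend on both inputs in any way. This covers Tikhonov, ridge, Landweber and spectral cut-off inverses, with any tuning. It does not cover estimators that also transform $\Rh_1$ on the left. Put
\[
\beta_q=\frac{q+2}{3q+2}\quad(2<q<\infty),\qquad\beta_\infty=\frac13 .
\]

\begin{theorem}\label{th:inv}
Let $\B=\B_q$, $2<q\le\infty$. The infimum of $\mathcal E_\vee(F,\gamma)$ over inversion rules is of exact order $\gamma^{\beta_q}$. This order is attained with $G$ depending on the inputs only through $\Rh_0$.
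\end{theorem}

So far the input errors were chosen adversarially. Suppose now that $X_0,\dots,X_n$ are fully observed, and let
\begin{equation}\label{sample}
\Rh_h=\frac1n\sum_{t=0}^{n-1}X_{t+h}\otimes X_t,\qquad h=0,1 .
\end{equation}

\begin{theorem}[Complete observation]\label{th:stat}
\emph{(i)} If $\B\ne\Hs$, then
\[
\inf_{\hat\rho}\sup_{\mathcal X\in\mathcal G}\E\|\hat\rho-\rho\|_\op^2\asymp n^{-1/2},
\]
where the infimum is over all estimators based on $X_0,\dots,X_n$. The order is attained by $\tilde\rho$ with $\gamma=1/n$.

\emph{(ii)} Let $\B=\B_q$, and let $r_n$ be the same infimum restricted to estimators $\Rh_1G$ in which $G:\B\to\B^*$ is a measurable function of $\Rh_0$. Then
\[
r_n\asymp n^{-\beta_q}\quad(2<q<\infty),\qquad n^{-1/3}(\log n)^{-2}\lesssim r_n\lesssim n^{-1/3}\quad(q=\infty).
\]
\end{theorem}

\begin{remark}
The lower bound in (ii) allows $G$ to depend on all the $X_t\otimes X_t$ and on the law of the process. Unlike Theorem \ref{th:inv}, it does not allow $G$ to be tuned with lagged products. We have not determined the logarithmic factor for $q=\infty$.
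\end{remark}

\begin{example}[Sparse and noisy observation]
Let $\B=C[0,1]$ and $\mathcal X\in\mathcal P$, and suppose that each curve is measured with noise at a few points. Error bounds for autocovariance smoothers are commonly stated uniformly over $[0,1]^2$, as in \cite{rp}. Given continuous kernel estimates, symmetric at lag zero, with squared uniform error $O_\Prob(\gamma_n)$ and $\gamma_n\to0$, inequality \eqref{dantzig} below gives $\|\tilde\rho-\rho\|_\op^2=O_\Prob(\gamma_n^{1/2})$. By Theorem \ref{th:inv}, no inversion rule can guarantee a better order than $\gamma_n^{1/3}$ from that information alone. We do not claim that either rate is minimax for a particular sampling design.
\end{example}

\section{Proofs of formal statements}

Throughout, $\delta=\gamma^{1/2}$. If $C=\E[Y\otimes Y]$ with $\E\|Y\|^2\le1$, then $\|C\|_\vee\le1$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
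\|Cx\|=\|\E[\langle Y,x\rangle Y]\|\le|C^{1/2}x|,\qquad x\in\Hs .
\end{equation}
We first show that every proper embedding contains two kinds of vectors. Those of the first kind behave like a pure frequency in a Sobolev space. Those of the second kind behave like a very narrow spike in $C[0,1]$.

\begin{lemma}\label{lem:freq}
If $\B\ne\Hs$, there are arbitrarily large $L$ for which some $s\in\B$ satisfies
\begin{equation}\label{freq}
|s|=1,\qquad\|s\|\le L,\qquad\|s\|_*\lesssim1/L .
\end{equation}
If $\B=\B_q$, every large $L$ has this property.
\end{lemma}

\begin{proof}
In $\B_q$, take a tent function with $|s|=1$ and choose its width so that $\|s\|=L$. The product of its $L^q$ and $L^{q'}$ norms does not depend on the width.

In general, fix $0<\tau<1/63$. The inclusion $\B\to\Hs$ is not onto, so its adjoint is not bounded below. Hence there is $x\in\Hs$ with $|x|=1$ and $\|x\|_*\le\tau$. Let $K$ be the closure in $\Hs$ of the unit ball of $\B$. For $k\in\mathbb Z$, let $u_k$ be the point of $4^kK$ nearest to $x$ in $\Hs$, and put
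\[
v_k=x-u_k,\qquad b_k=\|v_k\|_*,\qquad s_k=u_{k+1}-u_k=v_k-v_{k+1}.
\]
Then $u_k\to0$ as $k\to-\infty$ and, by density, $u_k\to x$ as $k\to\infty$. The nearest point maximizes $\langle v_k,\cdot\rangle$ over $4^kK$. Thus $\langle v_k,u_k\rangle=4^kb_k$, while $|\langle v_k,u_l\rangle|\le4^lb_k$ for all $l$. It follows that
\[
|s_k|^2=\langle v_k-v_{k+1},u_{k+1}-u_k\rangle\le3\cdot4^k(b_k-b_{k+1}).
\]
So $b_k$ is nonincreasing, $b_k\le\|x\|_*\le\tau$, and
\begin{equation}\label{sk}
s_k\in5\cdot4^kK,\qquad\|s_k\|_*\le2b_k,\qquad|s_k|^2\le3\cdot4^k\tau .
\end{equation}
Next, $|v_{k-1}|^2-|v_k|^2\ge2\langle v_k,u_k-u_{k-1}\rangle\ge\frac32\,4^kb_k$, which gives $\sum_k4^kb_k\le2/3$. On the other hand,
\[
|u_{k+1}|^2-|u_k|^2=|s_k|^2+2\langle s_{k-1},s_k\rangle+2\langle u_{k-1},s_k\rangle\le2|s_k|^2+|s_{k-1}|^2+4^kb_k .
\]
Summing over $\mathbb Z$ yields $1\le3\sum_k|s_k|^2+2/3$. By \eqref{sk}, $\sum_{k<0}|s_k|^2\le\tau$, and so
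\[
\sum_{k\ge0}|s_k|^2\ge\frac19-\tau>\frac2{21}\ge\frac17\sum_{k\ge0}4^kb_k .
\]
Hence $|s_k|^2>4^kb_k/7$ for some $k\ge0$. Put $\bar s=s_k/|s_k|$ and $\ell=5\cdot4^k/|s_k|$. By \eqref{sk}, $\bar s\in\ell K$, $\|\bar s\|_*<70/\ell$ and $\ell\ge\tau^{-1/2}$. Approximate $\bar s$ in $\Hs$ by an element of $\B$ of norm at most $\ell$, and normalize it in $\Hs$. This gives \eqref{freq} with $L=2\ell$ and constant $140$.
\end{proof}

\begin{lemma}\label{lem:spike}
Suppose $\B\ne\Hs$. Let $E\subset\B$ be a finite-dimensional subspace, $E'\subseteq\B$ a closed subspace of finite codimension, and $\tau>0$. There are $u\in E'$ and $\mu\in\B^*$ with
\[
\|u\|=1,\qquad|u|\le\tau,\qquad\mu(u)=1,\qquad\mu|_E=0,\qquad\|\mu\|_*\le3 .
\]
\end{lemma}

\begin{proof}
Choose finitely many unit functionals $y_i$ with $\max_i|y_i(x)|\ge\|x\|/2$ on $E$. Let $E''$ be the intersection of their kernels with $E'$. If the two norms were equivalent on $E''$, this space would be closed in $\Hs$. So would its finite-dimensional extension $\B$, contradicting $\B\neq\Hs$. Thus $E''$ contains $u$ with $\|u\|=1$ and $|u|\le\tau$. For $x\in E$ we have $\|u-x\|\ge\max(\|x\|/2,\,1-\|x\|)\ge1/3$, and the Hahn--Banach theorem provides $\mu$.
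\end{proof}

\paragraph{A pair of processes}
Suppose that $f,g,e\in\B$ and $\mu\in\B^*$ satisfy
\begin{equation}\label{data}
\|f\|\le3,\quad\|g\|\le4,\quad\|e\|=1,\quad\|\mu\|_*\le3,\quad\mu(f)=1,\quad\mu(g)=\mu(e)=\langle e,f\rangle=\langle e,g\rangle=0 .
\end{equation}
Let $c_0=1/192$, let $\xi_t,\eta_t,\zeta'_t$ be independent standard normal variables, and define
\[
X_t^\pm=\tfrac18(\xi_tf+\eta_tg+\zeta_t^\pm e),\qquad
\zeta_t^\pm=\pm c_0\big(|f|^2\xi_{t-1}+\langle f,g\rangle\eta_{t-1}\big)+\sigma\zeta_t',
\]
where $\sigma^2\in[1/2,1]$ is chosen so that $\zeta_t^\pm$ has variance one. These are stationary autoregressions with
\begin{equation}\label{pair}
\R_0=\tfrac1{64}(f\otimes f+g\otimes g+e\otimes e),\qquad\rho^\pm=\pm c_0\,e\otimes f,\qquad\R_1^\pm=\pm c_0\,e\otimes\R_0f .
\end{equation}
We have $\E\|X_0^\pm\|^2\le1$ and $(\rho^\pm)^2=0$. Also $\rho^\pm=w^\pm\R_0$, where $w^\pm x=\pm\mu(x)e/3$ has norm at most one. So both processes belong to $\mathcal G$. If $\|\R_1^+\|_\bullet\le\delta$, the input $(\R_0,0)$ is admissible for both, and the triangle inequality gives
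\begin{equation}\label{twopoint}
\inf_F\mathcal E_\bullet(F,\gamma)\ge\|\rho^+\|_\op^2=c_0^2\|f\|_*^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:quarter}]
(i) We complexify the spaces, which affects norm bounds only by absolute constants. Let $\lambda=\alpha^{1/2}\le1$ and $z=i\lambda$, and consider the resolvents $D=(\R_0-z)^{-1}$ and $\hat D=(\Rh_0-z)^{-1}$ in $\Hs$. Then $\hat\rho_\alpha$ is the real part of $\Rh_1\hat D$. From $\Rh_0\hat D=I+z\hat D$ and the resolvent identity,
\begin{equation}\label{decomp}
\Rh_1\hat D-\rho=(\Rh_1-\rho\Rh_0)\hat D+z\,w\R_0D\big(I+(\R_0-\Rh_0)\hat D\big).
\end{equation}
By \eqref{cs} and the spectral theorem, $\|\R_0Dx\|\lesssim\lambda^{-1/2}|x|$. Since $D=(\R_0D-I)/z$, the operator $D$ maps $\B$ into itself, with $\|D\|_\op\lesssim\lambda^{-3/2}$.

Let $\Delta=\max_h\|\Rh_h-\R_h\|_\op$. If $\Delta\lambda^{-3/2}$ is below a suitable constant, a Neumann series shows that $\|\hat D\|_\op\lesssim\lambda^{-3/2}$ as well. By \eqref{yw}, $\|\Rh_1-\rho\Rh_0\|_\op\le(1+M)\Delta$. Therefore
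\[
\|\hat\rho_\alpha-\rho\|_\op\lesssim\Delta\lambda^{-3/2}+\lambda^{1/2}.
\]
Take $\lambda=\delta^{1/2}$. If $\Delta=O(\delta)$, then $\Delta\lambda^{-3/2}\to0$ and the bound is $O(\delta^{1/4})$. This proves both assertions.

(ii) Fix $\psi_0\in\B$ with $|\psi_0|=1$, and take $L$ large and $s$ as in Lemma \ref{lem:freq}. Since $|\langle s,\psi_0\rangle|\lesssim1/L$, normalizing $\psi_0-\langle s,\psi_0\rangle s$ in $\Hs$ gives a vector $\psi$ orthogonal to $s$, with $|\psi|=1$ and $\|\psi\|\lesssim1$. Apply Lemma \ref{lem:spike} with $E=\operatorname{span}(s,\psi)$, $E'=\B\cap E^\perp$ and $\tau=L^{-2}$, and put
\[
f=u+\frac{s+\psi}{L},\qquad g=\frac{3s-\psi}{L}.
\]
As $\B$ is infinite-dimensional, we can choose $e$ so that \eqref{data} holds. Now $|f|^2=2L^{-2}+|u|^2$ and $\langle f,g\rangle=2L^{-2}$. The leading terms in $\psi$ therefore cancel in
\[
64\,\R_0f=2L^{-2}(f+g)+|u|^2f=2L^{-2}u+8L^{-3}s+|u|^2f .
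\]
Each of the three terms on the right has $\|\cdot\|_*$-norm $O(L^{-4})$. Hence $\|\R_1^\pm\|_\op=c_0\|\R_0f\|_*\le c_1L^{-4}$ for a constant $c_1$. In contrast, $\|f\|_*\ge\langle f,\psi\rangle/\|\psi\|\gtrsim1/L$. With $\gamma=c_1^2L^{-8}$, the bound \eqref{twopoint} is at least a constant times $L^{-2}\asymp\gamma^{1/4}$.

To justify Remark \ref{rem:both}, note that $f=\R_0x$ for some $x\in\operatorname{span}(f,g)$ that does not depend on $e$. On $\Hs$ we then have $\rho^\pm=\pm c_0(e\otimes x)\R_0$. All Schatten norms of $e\otimes x$ and of $\R_1^\pm$ are proportional to $|e|$, which Lemma \ref{lem:spike} allows us to make arbitrarily small.
\end{proof}

From now on, $\Delta=\max_h\|\Rh_h-\R_h\|_\vee$.

\begin{proof}[Proof of Theorem \ref{th:inj}]
(i) Let $A\in\mathcal T$ be symmetric and let $v$ be bounded on $\B$. For $x\in\B$ and $y\in\B^*$, symmetry gives $y(vAx)=\langle Av^*y,x\rangle$ and $|Av^*y|^2=y(vAAv^*y)$. Consequently,
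\begin{equation}\label{key}
\|vA\|_\op^2\le\|v\|_\op\|vAA\|_\vee .
\end{equation}
Since $\R_1=w\R_0\R_0$, the objective in \eqref{program} is at most $\Delta+M(2\Delta+\Delta^2)$ at $v=w$. Thus $\|(\hat w-w)\Rh_0\Rh_0\|_\vee\lesssim\Delta+\Delta^2+\delta$. Write $\tilde\rho-\rho=(\hat w-w)\Rh_0+w(\Rh_0-\R_0)$ and apply \eqref{key} to the first term. We obtain
\begin{equation}\label{dantzig}
\|\tilde\rho-\rho\|_\op^2\lesssim\Delta+\Delta^2+\delta ,
\end{equation}
which proves the upper bound.

For the lower bound, fix $\psi\in\B$ with $|\psi|=1$, and let $a>0$ be small. Apply Lemma \ref{lem:spike} with $E=\operatorname{span}(\psi)$, $E'=\B\cap E^\perp$ and $\tau=a$. Put
\begin{equation}\label{second}
f=u+a\psi,\qquad g=0,
\end{equation}
and choose $e$ orthogonal to $\psi$ so that \eqref{data} holds. Then $a^2\le|f|^2\le2a^2$ and $\|f\|_*\ge a/\|\psi\|$. Moreover $\R_0f=\lambda_ff$ with $\lambda_f=|f|^2/64$, so $\|\R_1^\pm\|_\vee\le a^2$. Take $a=\delta^{1/2}$ in \eqref{twopoint}.

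(ii) Read \eqref{decomp} as an identity between operators from $\Hs$ to $\B$. As $\hat D$ has norm at most $1/\lambda$ on $\Hs$,
\[
\|\hat\rho_\alpha-\rho\|_\op\lesssim\delta/\lambda+\lambda^{1/2}(1+\delta/\lambda).
\]
The choice $\lambda=\delta^{2/3}$ gives the upper bound.

For the lower bound, use the process $X^+$ built from \eqref{second}, now with $a=\delta^{1/3}$. Lemma \ref{lem:spike} with $E=\operatorname{span}(e)$ gives a vector $e'$ with $\|e'\|=1$ and $\|xe+ye'\|\ge(|x|+|y|)/7$ for all real $x,y$. Take $\Rh_0=\R_0$ and $\Rh_1=\R_1^++\delta\,e'\otimes\psi/\|\psi\|$. With $t=\lambda_f^2/(\lambda_f^2+\alpha)\in(0,1)$,
\[
\R_0(\R_0\R_0+\alpha I)^{-1}\psi=\frac{ta}{\lambda_f|f|^2}f,\qquad
(\hat\rho_\alpha-\rho^+)\psi=-(1-t)c_0a\,e+\frac{t\delta a^2}{\lambda_f|f|^2\|\psi\|}\,e' .
\]
The last vector has norm at least a constant times $(1-t)a+t\delta/a^2=\delta^{1/3}$, simultaneously for all $\alpha>0$.
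\end{proof}

The next lemma constructs the best inverse on $\B_q$. We set $1/q=0$ when $q=\infty$.

\begin{lemma}\label{lem:lewis}
Let $\B=\B_q$ and $C=\E[Y\otimes Y]$, where $Y$ takes finitely many values and $\E\|Y\|^2\le1$. For every $\lambda>0$ there is a linear map $G:\Hs\to\B^*$ such that
\[
\|Gx\|_*\le|x|/\lambda,\qquad\|(C-CCG)x\|\le\lambda^{1/2+1/q}|x|,\qquad x\in\Hs .
\]
\end{lemma}

\begin{proof}
For $q=\infty$, take $G=(C+\lambda I)^{-1}$. Then $C-CCG=\lambda CG$, and \eqref{cs} applies.

Let $q<\infty$ and $C\ne0$. Put $c_t=\E[Y(t)Y]$, so that $(Cx)(t)=\langle c_t,x\rangle$. Let $\Pi$ be the set of nonnegative functions in the unit ball of $L^{q/(q-2)}$, the dual of $L^{q/2}$. For $\pi\in\Pi$, multiplication by $\pi^{1/2}$ is a contraction from $L^q$ to $L^2$ and from $L^2$ to $L^{q'}$. Define
\[
Q_\pi=\lambda^2I+C\pi C=\lambda^2I+\int_0^1\pi(t)\,c_t\otimes c_t\,dt .
\]
The determinant of $Q_\pi$ on the finite-dimensional range of $C$ is weakly continuous in $\pi$, and $\Pi$ is weakly compact. Let $\pi$ be a maximizer, and put
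\[
Q=Q_\pi,\qquad\ell(t)=\langle c_t,Q^{-1}c_t\rangle,\qquad d=\int\pi\ell=\tr(Q^{-1}C\pi C).
\]
Differentiating the log-determinant shows that $\int\pi'\ell\le d$ for all $\pi'\in\Pi$. So $d$ is the $L^{q/2}$ norm of $\ell$, and the equality case of H\"older's inequality gives $\pi=(\ell/d)^{q/2-1}$.

The operator $\pi^{1/2}C$ on $\Hs$ has trace norm at most $\E[|\pi^{1/2}Y|\,|Y|]\le1$. In terms of its singular values $s_j$,
\[
d=\sum_j\frac{s_j^2}{s_j^2+\lambda^2}\le\sum_j\frac{s_j}{2\lambda}\le\frac1\lambda .
\]
For $z\in\Hs$, let $p=\langle z,Qz\rangle$. Then $(Cz)^2\le p\,\ell$ pointwise, and hence
\[
\|Cz\|^q\le p^{q/2-1}\int(Cz)^2\ell^{q/2-1}=(pd)^{q/2-1}\int\pi(Cz)^2\le d^{q/2-1}p^{q/2}.
\]
Now take $G=\pi CQ^{-1}$. First, $\|Gx\|_*\le|\pi^{1/2}CQ^{-1}x|\le|x|/\lambda$. Second, $(C-CCG)x=Cz$ with $z=\lambda^2Q^{-1}x$, for which $p\le\lambda^2|x|^2$. The last display gives $\|Cz\|\le\lambda^{-(1/2-1/q)}\lambda|x|$.
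\end{proof}

\paragraph{A process of high rank in $\B_q$}
Let $N=4^k$, $k\ge1$, and let $U$ be the $k$-th Kronecker power of the $4\times4$ matrix $I-\frac12\mathbf 1\mathbf 1^\top$. Then $U$ is symmetric and orthogonal, with entries $\pm N^{-1/2}$. Kronecker products of $(1,1,1,1)$, $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ form an orthogonal basis $\omega_1,\dots,\omega_N\in\{\pm1\}^N$ with $U\omega_i=\pm\omega_i$.

Divide each of the blocks $I_1=[0,\frac14]$, $I_2=[\frac14,\frac12]$, $I_3=[\frac34,1]$ into $N$ equal cells. Let $\phi_{j,i}$ be the tent function of height one on the $i$-th cell of $I_j$, and put $T_ja=\sum_ia_i\phi_{j,i}$ for $a\in\mathbb R^N$. Then
\[
\|\phi_{j,i}\|\asymp N^{-1/q},\qquad\|T_ja\|\le N^{-1/q}|a|_q,\qquad\langle T_ja,T_jb\rangle=\frac{a^\top b}{12N}.
\]
Let $V=T_1+T_2U$ and $e=T_3\mathbf 1$. For $0<\kappa\le1/3$, put $\theta=\kappa^2/(12N)$ and consider the stationary process
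\begin{equation}\label{high}
X_t=\kappa(VZ_t+\zeta_te),\qquad Z_t=\theta Z_{t-1}+(1-\theta^2)^{1/2}\eta_t .
\end{equation}
Here the $\zeta_t$ are i.i.d.\ standard normal. The $\eta_t$ are i.i.d.\ centred vectors with identity covariance, independent of the $\zeta_t$. Since $V^*V=I/(6N)$ and $V^*e=0$, this is an autoregression with
\[
\R_0=\kappa^2(VV^*+e\otimes e),\qquad\rho=\tfrac12\kappa^2VV^*,\qquad\R_1=\kappa^2\theta\,VV^* .
\]
We have $\rho=w\R_0$, where $w$ is multiplication by a continuous function with values in $[0,\frac12]$ that equals $\frac12$ on $I_1\cup I_2$ and $0$ on $I_3$. So Condition \ref{cond} holds, with $\|\rho\|_\op\le1/2$, provided that $\E\|X_0\|^2\le1$.

Observe that $\rho T_2Ua=\frac12\theta Va$. Let $\hat\rho$ be an operator such that $\hat\rho T_2Ua=V\Lambda a$ on $I_1\cup I_2$, for some matrix $\Lambda$ and all $a$. Take for $a$ the $i$-th coordinate vector times $N^{1/2}$. Then $Ua$ is a sign vector, so $\|T_2Ua\|\le1$. Restricting $(\hat\rho-\rho)T_2Ua$ to the $i$-th cell of $I_1$ gives $\|\hat\rho-\rho\|_\op\gtrsim N^{1/2-1/q}|\Lambda_{ii}-\theta/2|$. In particular,
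\begin{equation}\label{bias}
\tr\Lambda\le\frac{N\theta}4=\frac{\kappa^2}{48}\quad\Longrightarrow\quad\|\hat\rho-\rho\|_\op\gtrsim\kappa^2N^{-1/2-1/q}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:inv}]
\emph{Upper bound.} Fix a sequence that is $\|\cdot\|_\vee$-dense among the operators $C$ of Lemma \ref{lem:lewis}. Its closure contains $\R_0$, as one sees by conditioning $X_0$ on finite $\sigma$-fields. Let $C$ be the first term whose distance to $\Rh_0$ is within $\delta$ of the infimum, so that $\|C-\R_0\|_\vee\le2\Delta+\delta$. Let $G$ be the corresponding map from Lemma \ref{lem:lewis}. It is a measurable function of $\Rh_0$, and
\[
\Rh_1G-\rho=(\Rh_1-wCC)G+w(CCG-C)+w(C-\R_0).
\]
Since $\|\Rh_1-wCC\|_\vee\lesssim\Delta+\delta$, for $\lambda\le1$ we get
\begin{equation}\label{invupper}
\|\Rh_1G-\rho\|_\op\lesssim(\Delta+\delta)/\lambda+\lambda^{1/2+1/q}.
\end{equation}
If $\Delta\le\delta$ and $\lambda^{3/2+1/q}=\delta$, this is of order $\delta^{\beta_q}$.

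\emph{Lower bound.} In \eqref{high}, take $\kappa=1/3$ and $\eta_t$ uniform on $\{\pm\omega_1,\dots,\pm\omega_N\}$. Since $\|V\omega_i\|\le1$, we have $\|VZ_t\|\le2$, and so $\E\|X_0\|^2\le1$. Let $W$ be the matrix with rows $\omega_i^\top$, and set
\[
\Rh_0=\R_0,\qquad\Rh_1=\R_1+\tfrac12\delta N^{1/q}\,T_3WV^* .
\]
The matrix $W$ has norm $1$ from $\ell_1$ to $\ell_\infty$, and norm $N^{1/2}$ on $\ell_2$. By the Riesz--Thorin theorem, its norm from $\ell_{q'}$ to $\ell_q$ is at most $N^{1/q}$. The same is true of $WU$, whose rows are $\pm\omega_i^\top$. Also $|T_j^*y|_{q'}\le N^{-1/q}\|y\|_*$. Hence $|WV^*y|_q\le2\|y\|_*$ and $\|\Rh_1-\R_1\|_\vee\le\delta$.

Let $\hat\rho=\Rh_1G$ with $G$ arbitrary, and put $A=V^*GT_2U$. Then
\[
\hat\rho T_2Ua=\kappa^2\theta\,VAa+\tfrac12\delta N^{1/q}\,T_3WAa .
\]
If $\tr A\le N$, then \eqref{bias} applies with $\Lambda=\kappa^2\theta A$. Otherwise $N^{-1}\sum_i\omega_i^\top A\omega_i=\tr A>N$, so $\omega_i^\top A\omega_i>N$ for some $i$. We have $\|T_2U\omega_i\|\le1$, and restricting $(\hat\rho-\rho)T_2U\omega_i$ to the $i$-th cell of $I_3$ gives $\|\hat\rho-\rho\|_\op\gtrsim\delta N$. In both cases,
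\[
\|\hat\rho-\rho\|_\op\gtrsim\min\big(N^{-1/2-1/q},\ \delta N\big).
\]
It remains to choose $N$ with $N^{3/2+1/q}\asymp1/\delta$.
\end{proof}

For the last theorem we use a result of Koltchinskii and Lounici \cite[Theorem 4 and Corollary 2]{kl}. If $Y_1,\dots,Y_n$ are i.i.d.\ centred Gaussian elements of a separable Banach space, with covariance $\Sigma$, then, with a universal constant,
\begin{equation}\label{kl}
\Big(\E\Big\|\frac1n\sum_{t=1}^nY_t\otimes Y_t-\Sigma\Big\|_\vee^2\Big)^{1/2}\lesssim\Big(\frac{\|\Sigma\|_\vee\,\E\|Y_1\|^2}{n}\Big)^{1/2}+\frac{\E\|Y_1\|^2}{n}.
\end{equation}

\begin{lemma}\label{lem:conc}
Consider a Gaussian autoregression in any separable Banach space, with $\sum_j\|\rho^j\|_\op\le M$. With a constant depending only on $M$, the estimators \eqref{sample} satisfy
\[
\big(\E\|\Rh_h-\R_h\|_\vee^2\big)^{1/2}\lesssim\Big(\frac{\|\R_0\|_\vee\,\E\|X_0\|^2}{n}\Big)^{1/2}+\frac{\E\|X_0\|^2}{n}.
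\]
\end{lemma}

\begin{proof}
From $X_t=\sum_j\rho^j\varepsilon_{t-j}$ we get $\Rh_h-\R_h=\sum_{i,j\ge0}\rho^iD_{ij}(\rho^j)^*$, where $D_{ij}$ is the centred average of $\varepsilon_{t+h-i}\otimes\varepsilon_{t-j}$ over $0\le t<n$. It suffices to prove the stated bound for each $D_{ij}$. The covariance of $\varepsilon_0$ is dominated by $\R_0$, and $\E\|\varepsilon_0\|^2\le\E\|X_0\|^2$ by Jensen's inequality. Put $k=h-i+j$. If $k=0$, apply \eqref{kl}. Otherwise, split the indices $t$ according to the parity of $\lfloor t/|k|\rfloor$. Within each class the pairs $(\varepsilon_{t+h-i},\varepsilon_{t-j})$ are i.i.d. Apply \eqref{kl} to them in the product space, and extract the off-diagonal block.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
Lemma \ref{lem:conc} gives $\E\Delta^2\lesssim1/n$ uniformly on $\mathcal G$. The upper bounds follow from \eqref{dantzig} and \eqref{invupper}, with $\delta=n^{-1/2}$.

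\emph{Lower bound in (i).} Take the pair built from \eqref{second}, with $a=n^{-1/4}$. The sample is a function of $(\xi_t,\zeta^\pm_t)_{0\le t\le n}$. Conditioning on the $\xi_t$ shows that the Kullback--Leibler divergence between the two laws of this vector is $2nc_0^2|f|^4/\sigma^2\lesssim1$. Since $\|\rho^+-\rho^-\|_\op\gtrsim n^{-1/4}$, Le Cam's two-point bound \cite[Theorem 2.2]{tsybakov} gives the claim.

\emph{Lower bound in (ii).} In \eqref{high}, take $\eta_t$ standard Gaussian, and let $N$ be the largest power of $4$ with $N^{3+2/q}\le n$. Each value of the function $VZ_0$ is normal with variance at most one, and its uniform norm is the largest modulus among $2N$ standard normal variables. So the process belongs to $\mathcal G$ for some $\kappa\asymp1$ if $q<\infty$, and for some $\kappa\asymp(\log n)^{-1/2}$ if $q=\infty$. Let $\hat\rho=\Rh_1G$. We shall prove that
\begin{equation}\label{goal}
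\E\|\hat\rho-\rho\|_\op\gtrsim\kappa^2\min\big(N^{-1/2-1/q},\ Nn^{-1/2}\big)\asymp\kappa^2n^{-\beta_q/2}.
\end{equation}
The theorem then follows by Jensen's inequality.

Write $Y_t=(Z_t,\zeta_t)\in\mathbb R^{N+1}$ and $S(a,b)=Va+be$, so that $X_t=\kappa SY_t$. Define
\[
m_i=S^*G\phi_{2,i},\qquad m=\sum_{i=1}^N|m_i|_2,\qquad\hat\Gamma=\frac1n\sum_{t<n}Z_{t+1}Y_t^\top,\qquad\hat v=\frac1n\sum_{t<n}\zeta_{t+1}Y_t .
\]
For $b\in\mathbb R^N$ we have
\begin{equation}\label{expand}
\hat\rho T_2b=\kappa^2\sum_{i=1}^Nb_i\big(V\hat\Gamma m_i+(\hat v^\top m_i)\,e\big).
\end{equation}
Thus the matrix in \eqref{bias} is $\Lambda=\kappa^2\hat\Gamma[m_1,\dots,m_N]U$. It satisfies $\tr\Lambda\le\kappa^2\|\hat\Gamma\|\,m$, where $\|\hat\Gamma\|$ is the spectral norm. Apply Lemma \ref{lem:conc} to $(Y_t)$ in Euclidean space. As $N^3\le n$, it gives $\E\|\hat\Gamma\|\lesssim\theta+(N/n)^{1/2}\lesssim1/N$. Hence there is a constant $c_2$ such that $\|\hat\Gamma\|\le c_2/N$ with probability at least $3/4$. Put $c_3=1/(48c_2)$. If $\Prob(m\le c_3N)\ge1/2$, the hypothesis of \eqref{bias} holds with probability at least $1/4$, and \eqref{goal} follows.

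Assume from now on that $\Prob(m>c_3N)\ge1/2$. Choosing suitable signs $b_i$ in \eqref{expand} and restricting to $I_3$, we find
\begin{equation}\label{noise}
\|\hat\rho-\rho\|_\op\gtrsim\kappa^2\sum_{i=1}^N|\hat v^\top m_i| .
\end{equation}
The vectors $m_i$ and $\hat v$ are dependent. To separate them, we use the fact that $\Rh_0$ does not see the signs of the observations. Let $\sigma_t=\operatorname{sign}\zeta_t$, $\bar Y_t=\sigma_tY_t$ and $\bar Z_t=\sigma_tZ_t$, and let $\mathcal F$ be the $\sigma$-field generated by $\bar Y_0,\dots,\bar Y_n$. All the $X_t\otimes X_t$, and therefore all the $m_i$, are $\mathcal F$-measurable.

The density of $(Y_0,\dots,Y_n)$ is a function that is even in each $Y_t$, multiplied by
\[
\exp\Big(\frac{\theta}{1-\theta^2}\sum_{t<n}Z_t^\top Z_{t+1}\Big)=\prod_{t<n}\exp(J_t\tau_t),\qquad\text{where}\quad J_t=\frac{\theta\,\bar Z_t^\top\bar Z_{t+1}}{1-\theta^2},\quad\tau_t=\sigma_t\sigma_{t+1}.
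\]
Given $\mathcal F$, the signs $\tau_0,\dots,\tau_{n-1}$ are therefore independent, and $\Prob(\tau_t=\pm1\mid\mathcal F)$ is proportional to $\exp(\pm J_t)$. Consider the $\mathcal F$-measurable event
\[
\Omega_n=\Big\{\max_{t\le n}|Z_t|_2^2\le2N\Big\}\cap\Big\{\frac1n\sum_{t<n}\zeta_{t+1}^2Y_tY_t^\top\succeq\frac12I\Big\}.
\]
Its probability tends to one. Indeed, the first condition fails with probability at most $(n+1)\exp(-N/8)$. For the second, $n^{-1}\sum_tY_tY_t^\top-I$ tends to zero in probability in spectral norm, by Lemma \ref{lem:conc}. The remaining term $n^{-1}\sum_t(\zeta_{t+1}^2-1)Y_tY_t^\top$ is an average of martingale differences, with mean squared Frobenius norm $2\E|Y_0|_2^4/n\lesssim N^2/n\to0$.

On $\Omega_n$ we have $|J_t|\le1$, so the conditional variances of the $\tau_t$ are bounded below by a constant. Let $(\tau_t')$ be a conditionally independent copy of $(\tau_t)$, and let the numbers $a_t$ be $\mathcal F$-measurable. The sum $\sum_t(\tau_t-\tau_t')a_t$ has conditional second moment $\gtrsim\sum_ta_t^2$ and conditional fourth moment $\lesssim(\sum_ta_t^2)^2$. By H\"older's inequality,
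\[
\E\Big[\Big|\sum_t\tau_ta_t\Big|\ \Big|\ \mathcal F\Big]\ge\frac12\,\E\Big[\Big|\sum_t(\tau_t-\tau_t')a_t\Big|\ \Big|\ \mathcal F\Big]\gtrsim\Big(\sum_ta_t^2\Big)^{1/2}\qquad\text{on }\Omega_n .
\]
Take $a_t=n^{-1}|\zeta_{t+1}|\,\bar Y_t^\top m_i$. Then $\sum_t\tau_ta_t=\hat v^\top m_i$, and $\sum_ta_t^2\ge|m_i|_2^2/(2n)$ on $\Omega_n$. Summing over $i$ in \eqref{noise}, we conclude that, for large $n$,
\[
\E\|\hat\rho-\rho\|_\op\gtrsim\kappa^2n^{-1/2}\,\E[m\,\mathbf 1_{\Omega_n}]\gtrsim\kappa^2Nn^{-1/2}.
\]
This proves \eqref{goal}.
\end{proof}

\end{document}
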